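# A Cube-Root Limit for Wasserstein Temporal Difference in Tabular MDPs with Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein temporal difference (WTD) explores by fitting a Gaussian indexed value function to perturbed targets. For tabular MDPs with $S$ states, $A$ actions, horizon $H$ and independent Dirichlet priors of total mass $\beta$, Tan, Xiong and Dwaracherla bounded its Bayesian regret over $L$ episodes by $\widetilde O(H^2\sqrt{\beta SAL})$. They also proposed, without a guarantee, a count-free loss with one shared index and a noise schedule.

We study the exact minimizer of this loss, with regularization weight $\beta$ and backups that are greedy at the sampled index. For $S\ge3$, $A\ge2$ and $L$ above a polynomial threshold, we prove that the best guarantee over nonnegative schedules fixed in advance is
$$\widetilde\Theta\big(\beta^{1/6}H^{5/3}(SA)^{2/3}L^{1/3}\big).$$
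One prior gives the lower bound for all schedules. Noise that grows like the cube root of the episode number attains it, while bounded schedules have regret $\Omega(L/\log^2L)$. With two actions, we also show that the original algorithm has worst-case exponent $1/2$. No noise that is nonincreasing in the visit count, and no $p$-Wasserstein metric with $1<p<\infty$, brings that exponent below $1/3$.

## 1 Introduction

A reinforcement learning agent must decide how long to keep testing an action that looks inferior. Randomized value functions make this decision by adding noise to the value estimates (Osband et al. 2019). Tan, Xiong and Dwaracherla (2020) gave an inexpensive version, in which each action value has the form $\nu+mZ$ for a Gaussian index $Z$ and is fitted with a Wasserstein loss.

Their regret theorem concerns an algorithm with an independent index for each state-action pair and target noise $\sigma/\sqrt n$, where $n$ is the visit count. Because counts are unavailable in large problems, they also introduce a loss with one index per episode and noise $\sigma_l$ that depends only on the episode $l$. They suggest decreasing $\sigma_l$ slowly, and they ask whether other distributional metrics give stronger guarantees.

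In this paper, we determine how far their bound can be improved by such choices. For the exact tabular minimizer of the count-free loss, under the conditions of Section 3, we prove lower and upper bounds that match in all of $L,H,S,A,\beta$ up to logarithms (Theorems 1 and 2). The best rate is $L^{1/3}$, and it is attained by *increasing* the noise. We then show, for two actions, that the count-based algorithm has the same barrier for every monotone noise level and every $W_p$ with $1<p<\infty$ (Theorem 3).

The barrier comes from a property of the loss: the fitted uncertainty ignores the spread of the observed outcomes. An agent that separates noisy actions down to a gap $\Delta$ therefore spends about $1/\Delta$ regret on actions that have almost no noise. Gaps below $\Delta$ have prior probability about $\Delta$, so leaving them unresolved costs about $L\Delta^2$. The two costs balance at $L^{1/3}$.

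## 2 Related Work

The Dirichlet model and the proof of the $\sqrt L$ bound for WTD come from Osband et al. (2019). The sharpest general Bayesian bound we know of is due to Goo and Hong (2026), who show that posterior sampling has leading regret $\widetilde O(\sqrt{H^3SAL})$ under any prior. Xiong et al. (2022) obtain this rate in the frequentist sense, using one index per episode together with counts, clipping and empirical variances. Both match the minimax lower bound (Domingues et al. 2021). That lower bound does not apply to Dirichlet priors of fixed mass, and Theorem 2 goes below it uniformly over these priors once $L$ is large.

The count-free agent turns out to use a random bonus of order $1/n$. Such bonuses appear in Szita and Lőrincz (2008) and Kolter and Ng (2009). The closest result is that of Lee and Oh (2025), who obtain minimax $\sqrt L$ regret with a bonus $\lambda/n$. Their estimates fall short of the optimal value by order $1/\lambda$. Our Lemma 4 shows that the expected shortfall under a Dirichlet prior is of order $1/\lambda^2$. Sun et al. (2022) observed that a negative reward shift acts as optimism.

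In bandits with regular priors, optimal Bayesian regret is of order $\log^2L$ (Lai 1987), and Bayesian simple regret is of order $1/L$ (Komiyama et al. 2024). Our lower bounds are accordingly statements about WTD, not about all algorithms. They balance sampling cost against a wrong final choice, as in Anscombe (1963), and use a lock-in event like those known for greedy bandit algorithms (Banihashem et al. 2023). Our upper bound borrows inverse sampling from Haldane (1945) and the comparison with an independent optimistic sample from Abeille and Lazaric (2017) and Russo (2019).

## 3 Analysis of Count-Free Wasserstein TD

### 3.1 Markov Decision Process Setup

An episode has steps $h=0,\dots,H-1$, and we write $D_h=H-h$. The initial state is drawn independently in each episode from a distribution $\rho$. At a triple $e=(h,x,a)$ of step, state and action, the agent observes an outcome $(r,x')$ with law $P_e$. Here $r\in\{0,1\}$ is the reward and $x'$ is the next state.

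**Assumption 1.** The laws $P_e$ are independent, $P_e\sim\mathrm{Dirichlet}(\alpha_e)$, and the entries of every $\alpha_e$ sum to $\beta\ge3$.

This is the assumption of Tan et al., imposed also at $h=H-1$, where their proof uses it. If $\pi^l$ is the policy in episode $l$, then
$$\mathrm{BayesRegret}(L)=\mathbb E\sum_{l\le L}\big(V_0^*(x_0^l)-V_0^{\pi^l}(x_0^l)\big).$$

We allow zero entries in $\alpha_e$, meaning that the corresponding outcomes never occur. For a fixed agent and $L$, expected regret is continuous in $(P_e)$. Hence each lower bound below also holds, within a factor of two, for some strictly positive $\alpha$ that depends on the agent and $L$.

### 3.2 Algorithm for Tabular RL

A *schedule* is a deterministic sequence of nonnegative triples $(\theta_l,\sigma_{0,l},\sigma_l)$. It need not be monotone, and it may depend on $H,S,A,\beta,L$. Let $\mathcal D_e$ be the multiset of outcomes seen at $e$ before episode $l$, and let $n_e=|\mathcal D_e|$.

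In episode $l$, the *count-free agent* draws one index $z_l\sim\mathcal N(0,1)$. Working backward from $Q_{Z,H}=0$, it fits $Q_{Z,h}(x,a)=\nu+mZ$, with $m\ge0$, by minimizing
$$\sum_{(r,x')\in\mathcal D_e}W_2\big(\nu+mZ,\ r+\sigma_lZ+Q_{Z,h+1}(x',\tilde a)\big)^2+\beta\,W_2\big(\nu+mZ,\ \theta_l+\sigma_{0,l}Z\big)^2.$$
Here $\tilde a$ maximizes $Q_{z_l,h+1}(x',\cdot)$. The agent then acts greedily for $Q_{z_l}$, breaking ties in a fixed order.

This is the undiscounted tabular form of the loss $\mathcal L_{\rm dist}$ of Tan et al., with the backup action $\tilde a$ from their derivation. No count appears in the loss. Their neural implementation instead uses mean-greedy backups and additive prior networks, and we do not analyze it.

The minimizer averages the means and the standard deviations separately. Put $U_h=Q_{z_l,h}-D_h\sigma_lz_l$, which has the same greedy policy. Then $U_H=0$ and
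$$U_h(x,a)=\frac{\sum_{(r,x')\in\mathcal D_e}\big(r+\max_{a'}U_{h+1}(x',a')\big)+\beta\Theta_h}{n_e+\beta},\qquad \Theta_h=\theta_l+(\sigma_{0,l}-D_h\sigma_l)z_l.\tag{1}$$

Equation (1) is the Bellman equation of a *stopped process*. At $e$, with probability $\beta/(n_e+\beta)$, the process stops and collects $\Theta_h$. Otherwise it draws an outcome uniformly from $\mathcal D_e$, collects its reward and continues. When $\sigma_l$ is large, negative indices are the optimistic ones.

### 3.3 Bayesian Regret Bounds

We write $c$ and $C$ for positive absolute constants that may change between occurrences.

**Theorem 1.** *Let $H\ge1$, $S\ge3$, $A\ge2$ and $\beta\ge3$. There are a prior satisfying Assumption 1 and an initial distribution such that, for every $L\ge C(\beta HSA)^8$ and every schedule, the count-free agent has*
$$\mathrm{BayesRegret}(L)\ge c\,\beta^{1/6}H^{5/3}(SA)^{2/3}(L/\log L)^{1/3}.$$
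*On the same instance, any schedule bounded uniformly in $l$ and $L$ has $\mathrm{BayesRegret}(L)=\Omega(L/\log^2L)$ as $L\to\infty$ with the other parameters fixed.*

The prior is chosen before the schedule, so tuning the schedule to the prior does not help. The second statement covers every decaying $\sigma_l$ with a fixed regularizer.

For the matching upper bound, take suitable absolute constants $C_0,C_1,C_2$ and define
$$\iota_l=C_1\log(\beta HSA\,l),\qquad K_l=\Big\lceil C_0(\beta+H^3)\iota_l+\Big(\frac{\sqrt\beta\,l}{HSA}\Big)^{2/3}\Big\rceil,\qquad\lambda_l=C_2\sqrt{K_l\iota_l}.$$

**Theorem 2.** *Run the count-free agent with either of the schedules*

(a) $\theta_l=H$, $\ \sigma_{0,l}=H\sqrt{3/\beta}$, $\ \sigma_l=H\sqrt{3/\beta}+\lambda_l/\beta$;

(b) $\theta_l=H+H\lambda_l/\beta$, $\ \sigma_{0,l}=\sigma_l=0$.

*Then for every prior satisfying Assumption 1, every $\rho$ and every $L$,*
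$$\mathrm{BayesRegret}(L)=\widetilde O\big(\beta^{1/6}H^{5/3}(SA)^{2/3}L^{1/3}+\beta H^{7/2}SA\big).$$

Schedule (a) keeps the regularizer from the theorem of Tan et al. In the range of $L$ covered by Theorem 1, the first term dominates.

The complete proofs are in Appendices A and B. We outline them here.

**The two costs.** The hard prior has a deterministic part and a part with two noisy actions. Fix a sample size $N$. If $\beta|\Theta_h|$ is often of order $H\sqrt N$ or more, the agent tries a constant fraction of the wrong actions in the deterministic part about $H\sqrt N$ times each. This costs about $H^2SA\sqrt N$. Otherwise, with prior probability about $\sqrt{\beta/N}$, it abandons a noisy action that is better by about $H/\sqrt N$. This costs about $\sqrt\beta HL/N$.

**Optimism in expectation.** For the upper bound, we compare the agent with an auxiliary experiment that samples every triple, taking more samples where the variance is smaller. The experiment loses only $\widetilde O(\sqrt\beta H/K)$ in expected value, because its estimation errors have small *bias*. A bonus of order $H\sqrt K/n$ covers everything that the experiment knows and the agent does not.

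## 4 Visit Counts and Other Metrics

We now return to Algorithm 1 of Tan et al., which draws an independent index for each triple, and allow other noise levels and metrics. For each of the $n$ outcomes $(r_i,x_i')$ in $\mathcal D_e$, let $y_i$ be $r_i$ plus the largest sampled action value at $(h+1,x_i')$. The *count-based agent* minimizes
$$\sum_{i\le n}W_p\big(\nu+mZ,\ y_i+s_l(n)Z\big)^2+\beta\,W_p\big(\nu+mZ,\ \theta_l+\sigma_{0,l}Z\big)^2\tag{2}$$
over $\nu\in\mathbb R$ and $m\ge0$. It samples an action value from the fitted Gaussian and acts greedily for the sampled values.

The numbers $\theta_l,\sigma_{0,l},s_l(n)$ are deterministic and nonnegative, and $s_l(n)$ is nonincreasing in $n$. The published tuning is $p=2$, $\theta_l=H$, $\sigma_{0,l}=H\sqrt{3/\beta}$ and $s_l(n)=H\sqrt{3/n}$.

**Theorem 3.** *Let $A=2$, $H,S\ge1$, $\beta\ge3$ and $1<p<\infty$. There are $c'>0$ and $L_0$, depending only on $\beta$ and $p$, such that the following holds for $L\ge L_0$. For every count-based agent, some instance satisfying Assumption 1 gives*
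$$\mathrm{BayesRegret}(L)\ge c'L^{1/3}/\log L.$$
*For the published tuning, some such instance gives $\mathrm{BayesRegret}(L)\ge c'\sqrt L/\log L$.*

The proof is in Appendix C. When $s_l=\sigma_{0,l}=0$, the count-based agent follows (1) with $\Theta_h=\theta_l$, for every $p$. Theorem 2(b) therefore shows that the exponent $1/3$ is attained in this family too.

## 5 Conclusion

Under Dirichlet priors, the $\sqrt L$ bound for WTD is tight in $L$ for the published tuning, up to logarithms. Within the two families studied here, it can be improved to $L^{1/3}$ and no further. For the count-free loss, we found the best dependence on every parameter.

Several questions remain. Theorem 3 does not settle the dependence on $H$, $S$ and $A$ for count-based agents, and it does not cover $W_1$. Our lower bounds also fix the regularization weight at $\beta$ and require schedules chosen in advance. The proofs suggest that a better loss should make the fitted uncertainty respond to the variance of the targets.

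## A Proof of Theorem 1

In all the proofs, each triple $e$ has a *tape* of outcomes. Given the MDP, all entries are independent, and those on tape $e$ have law $P_e$. The $k$th visit to $e$ reads the $k$th entry. A triple is visited at most once per episode, so
$$\sum_{l\le L}\mathbf 1\{\text{episode }l\text{ visits }e\}\,\frac{\beta}{n_e+\beta}\le\beta\log(1+L).\tag{3}$$

### A.1 Abandoning the Better Action

Consider any agent in an environment of the following type. Every episode passes through one fixed state at one fixed step. There, action $i\in\{1,2\}$ has two outcomes and succeeds with probability $\mu_i$. All other triples are deterministic. An episode that does not use the better of these two actions has regret at least $R|\mu_1-\mu_2|$.

Let $n_i$ and $\hat\mu_i$ be the count and the success frequency of action $i$, and fix an integer $N$. An episode is an *upset* if it starts with $n_1,n_2\ge N$ and the agent plays an action $i\in\{1,2\}$ with $\hat\mu_i\le\hat\mu_{3-i}-N^{-1/2}$.

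**Lemma 1.** *There is an absolute constant $\epsilon\in(0,1)$ with the following property. Let $C\beta\le N\le L/6$. Suppose that the expected number of upsets in $L$ episodes is at most $2\epsilon N$ whenever $\mu_1=\mu_2\in[1/2,5/8]$. Then, for independent $\mu_1,\mu_2\sim\mathrm{Beta}(\beta/2,\beta/2)$, the Bayesian regret is at least $cR\sqrt\beta L/N$.*

*Proof.* First let $\mu_1=\mu_2=\mu\in[1/2,5/8]$. Write $X_{i,k}$ for the success indicators on tape $i$, and $\hat\mu_i(n)$ for the mean of the first $n$.

Let $F_i$ be the event that action $i$ does not reach $N$ plays before the other action does. Since $F_1\cup F_2$ is certain, some $i$ has $\mathbb P(F_i)\ge1/2$. Put $j=3-i$. Sample means form a reverse martingale, so Doob's inequality gives, on either tape,
$$\mathbb P\Big(\sup_{n\ge N}|\hat\mu(n)-\mu|>2/\sqrt N\Big)\le1/16.$$
Hence the event
$$F'=F_i\cap\{\hat\mu_i(N)\le\mu+2/\sqrt N\}\cap\{\hat\mu_j(n)\ge\mu-2/\sqrt N\text{ for all }n\ge N\}$$
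has probability at least $3/8$. It does not depend on tape $i$ beyond entry $N$. It is therefore independent of the event $F''$ that
$$\sum_{k=N+1}^{2N}(X_{i,k}-\mu)\le-12\sqrt N\qquad\text{and}\qquad\max_{2N\le n\le3N}\sum_{k=2N+1}^{n}(X_{i,k}-\mu)\le\sqrt N.$$
By the Berry–Esseen theorem and Kolmogorov's inequality, $\mathbb P(F'')\ge c_0$ for an absolute $c_0>0$ once $N\ge C$.

On $F'\cap F''$ we have $\hat\mu_i(n)\le\mu-3/\sqrt N$ for $2N\le n\le3N$. Action $i$ then needs $N$ upsets to reach $3N$ plays. Take $\epsilon=c_0/16$. By Markov's inequality, the event $E$ that action $i$ is played fewer than $3N$ times has probability at least $3c_0/8-c_0/8=c_0/4$.

Now raise $\mu_i$ to $\mu'=\mu+v$, where $0<v\le N^{-1/2}\le1/8$, and call the new law $\mathbb P'$. The event $E$ depends on at most the first $3N$ entries of tape $i$. By Cauchy–Schwarz,
$$\mathbb P(E)^2\le\mathbb P'(E)\Big(1+\frac{v^2}{\mu'(1-\mu')}\Big)^{3N}\le e^{16}\,\mathbb P'(E).$$
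The expected regret under $\mathbb P'$ is thus at least $cRvL$.

The $\mathrm{Beta}(\beta/2,\beta/2)$ density is at least $c\sqrt\beta$ on $[1/2,\ 1/2+1/(4\sqrt\beta)]$. Integrate over $0\le\mu-1/2\le1/(8\sqrt\beta)$ and $0<v\le N^{-1/2}$. This gives at least $c\,\beta\cdot\beta^{-1/2}\cdot N^{-1}\cdot RL$. ∎

### A.2 The Prior

There are two special states, $g$ and $b$, and $S-2$ *plain* states. An episode starts at $g$ with probability $1/2$, and otherwise at a uniformly chosen plain state.

- At a plain state, every action keeps the state unchanged. Action 1 pays 1 and the other actions pay 0.
- At $(0,g)$, action $i\in\{1,2\}$ gives the outcome $(1,g)$ with probability $\mu_i$, and $(0,b)$ otherwise. The other actions give $(0,b)$. The $\mu_i$ are independent with law $\mathrm{Beta}(\beta/2,\beta/2)$.
- At $(h,g)$ with $h\ge1$, every action gives $(1,g)$. At $b$, every action gives $(0,b)$.

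This prior satisfies Assumption 1. Let $N$ be an integer with
$$C(\beta H^2SA\log L)^2\le N\le L/12.\tag{4}$$
Define
$$\Gamma_l=\theta_l+\max_h|\sigma_{0,l}-D_h\sigma_l|,\qquad B=\frac{H\sqrt N}{13\beta},\qquad\Lambda=\frac{B}{\sqrt{2\log L}}.$$
Condition (4) gives $B\ge\Lambda\ge8H$. Call an episode $l\le L$ *loud* if $\Gamma_l\ge\Lambda$. The set of loud episodes is deterministic.

### A.3 The Two Costs

**Lemma 2.** *If at most $\epsilon N$ episodes are loud, then $\mathrm{BayesRegret}(L)\ge c\sqrt\beta HL/N$.*

*Proof.* With probability at least $1/2$, at least $L/2$ episodes start at $g$. Condition on such a sequence of initial states. Consider only the episodes that start at $g$, since the others do not affect them. We check the hypothesis of Lemma 1 with $R=H$, so let $\mu_1=\mu_2\in[1/2,5/8]$.

Take an episode that is not loud and has $|z_l|\le\sqrt{2\log L}$. Then $|\Theta_h|\le B$ for all $h$. Let $v_l$ be the sum of $\beta/(n_e+\beta)$ along the two greedy paths from $(1,g)$ and $(1,b)$. Put $Y_g=1+\max_aU_1(g,a)$ and $Y_b=\max_aU_1(b,a)$. Stopping changes the total along a path by at most $B+H\le2B$, so
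$$|Y_g-H|+|Y_b|\le2Bv_l.$$

Suppose that $v_l\le H/(4B)$. Then $Y_g-Y_b\ge H/2$ and $|Y_g|,|Y_b|\le2B$. If $n_i\ge N$, equation (1) gives
$$\big|U_0(g,i)-Y_b-\hat\mu_i(Y_g-Y_b)\big|\le3B\beta/N.$$
An upset would require $H/(2\sqrt N)\le6B\beta/N=6H/(13\sqrt N)$, which is false.

It remains to count the other episodes. At most $\epsilon N$ are loud, and in expectation at most one has $|z_l|>\sqrt{2\log L}$. When action 1 or 2 is played, each of the two paths is followed with conditional probability at least $3/8$. By (3), the expected sum of $v_l$ over these episodes is at most $\frac83\cdot2HA\beta\log(1+L)$. So in expectation at most $2HA\sqrt N\log(1+L)$ of them have $v_l>H/(4B)$. By (4), the expected number of upsets is at most $2\epsilon N$. ∎

**Lemma 3.** *If more than $\epsilon N$ episodes are loud, then $\mathrm{BayesRegret}(L)\ge cH^2SA\sqrt{N/\log L}$.*

*Proof.* The function $h\mapsto\sigma_{0,l}-D_h\sigma_l$ is affine, so its magnitude is largest at an endpoint. Within distance $(H-1)/4$ of that endpoint, it keeps its sign and at least half its magnitude. Call a loud episode *probing* if $z_l$ has this sign (positive, if the function vanishes) and $1\le|z_l|\le2$. Each loud episode is probing independently, with the same probability, which exceeds $1/8$. In a probing episode, $|\Theta_h|\le2\Gamma_l$ for all $h$, and $\Theta_h\ge\Gamma_l/2$ for at least $H/4$ steps.

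Fix a plain state $x$ and let $T=\lceil\beta\Lambda HA\rceil$. The number of probing episodes that start at $x$ is binomial. By (4), its mean is at least $\epsilon N/(16S)\ge2T$. So it is at least $2T$ with probability at least $1/2$. We show that, on this event, the agent takes at least $\beta\Lambda HA/112$ wrong actions at $x$.

This is clear if it takes $T$ or more. Otherwise, at least $T+1$ of these probing episodes use action 1 throughout. The last of them, say episode $l$, starts with $n_{(h,x,1)}\ge T$ for all $h$. Its greedy path stops with probability at most $\beta H/T\le1/(\Lambda A)$. Hence, for each $h$,
$$V:=\max_aU_{h+1}(x,a)\le H+\frac{2\Gamma_l}{\Lambda A}\le\frac{\Gamma_l}4.$$
At a step with $\Theta_h\ge\Gamma_l/2$, put $\lambda=\beta(\Theta_h-V)\ge\beta\Lambda/4$. Equation (1) reads
$$U_h(x,a)=V+\frac{n_{(h,x,a)}\mathbf 1\{a=1\}+\lambda}{n_{(h,x,a)}+\beta}.$$
Since action 1 is chosen, every $a\ne1$ satisfies
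$$\frac1{n_{(h,x,a)}+\beta}\le\frac1\lambda+\frac1T\le\frac5{\beta\Lambda}.$$
As $\Lambda\ge8$, this gives $n_{(h,x,a)}\ge\beta\Lambda/14$. There are at least $H/4$ such steps and at least $A/2$ such actions, which proves the claim.

Each wrong action costs 1. Summing over the $S-2\ge S/3$ plain states gives regret at least $c\beta\Lambda HSA$. ∎

### A.4 Towards the Lower Bound

Take
$$N=\Big\lceil\big(\sqrt{\beta\log L}\;L/(HSA)\big)^{2/3}\Big\rceil.$$
Condition (4) holds when $L\ge C(\beta HSA)^8$. One of Lemmas 2 and 3 applies, and each gives the first bound of Theorem 1.

For a bounded schedule and large $L$, take the smallest $N$ allowed by (4). Then $N=\Theta(\log^2L)$ and $\Lambda\to\infty$, so no episode is loud. Lemma 2 gives $\Omega(L/\log^2L)$. ∎

## B Proof of Theorem 2

### B.1 Posterior Means

Let $o_{e,i}$ be the $i$th entry of tape $e$. Define
$$\bar P_{e,k}=\frac{\alpha_e+\sum_{i\le k}\delta_{o_{e,i}}}{k+\beta},\qquad\bar P_{e,\infty}=P_e.$$
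For a function $V$ on states, put $Y^V(r,x')=r+V(x')$. We write $PY$ for the mean of $Y$ under $P$.

Suppose that the tapes are read adaptively, with each decision based on entries already read and on independent randomness. Suppose that $k_e<\infty$ entries of tape $e$ have been read. Conditionally on what has been seen, two standard facts hold.

**(F1)** The $P_e$ are independent Dirichlet vectors with means $\bar P_{e,k_e}$. A trajectory uses each triple at most once. So the predictive trajectory law of a policy, and its expected value, are those of the MDP $(\bar P_{e,k_e})_e$.

**(F2)** Let $Y$ be determined by what has been seen, with values in an interval of length $R$. Then $(\bar P_{e,k}Y)_{k\ge k_e}$ is a martingale with limit $P_eY$ and increments at most $R/(k+\beta+1)$. By the maximal Azuma inequality, with probability at least $1-2\exp(-t)$,
$$\sup_{k_e\le k\le\infty}|(\bar P_{e,k}-\bar P_{e,k_e})Y|\le R\sqrt{2t/(k_e+\beta)}.$$

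### B.2 Optimism in Expectation

**Lemma 4.** *Let $K$ be a positive integer, and suppose that $\iota\ge\max\{1,\log(HSAK)\}$ and $K\ge C_0(\beta+H^3)\iota$. Let any agent collect data for a fixed number of episodes. Define $U$ by the recursion in (1), with constants $\Theta_h\ge H+C_2D_h\sqrt{K\iota}/\beta$. Then, under Assumption 1, every state $x$ satisfies*
$$\mathbb E\max_aU_0(x,a)\ge\mathbb EV_0^*(x)-CH\sqrt{\beta\iota}/K.$$

We prove the lemma in Section B.4. The constant $C_1$ is chosen after $C_0$, large enough that $\iota_l\ge\max\{1,\log(HSAK_l)\}$ for all $l$.

### B.3 Towards the Regret Bound

Fix an episode $l$ and its data. For a policy $\pi$ started from $\rho$, define:

- $J_z(\pi)$, its value in the stopped process with index $z$;
- $u(\pi)$, its probability of stopping, which does not depend on $z$;
- $\bar V(\pi)$, its value in the MDP $(\bar P_{e,n_e})_e$.

The greedy policy $\pi_z$ maximizes $J_z$. Put $\bar\sigma_l=H\sqrt{3/\beta}+\lambda_l/\beta$ and $B_z=2H+(1+|z|)H\bar\sigma_l$. Under either schedule, $H+|\Theta_h|\le B_z$.

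The MDP $(\bar P_{e,n_e})_e$ is obtained from the stopped process by drawing an outcome from $\alpha_e/\beta$ instead of stopping. Coupling the two gives
$$|J_z(\pi)-\bar V(\pi)|\le B_z\,u(\pi).$$
Since $J_z(\pi_z)\ge J_z(\pi_{z'})$, it follows that for all $z,z'$,
$$\bar V(\pi_z)\ge J_{z'}(\pi_{z'})-(B_z+B_{z'})u(\pi_{z'})-B_zu(\pi_z).\tag{5}$$

Take $z=z_l$, and let $z'$ be an independent standard normal conditioned on $[-2,-1]$. Under either schedule, $z'$ gives $\Theta_h\ge H+D_h\lambda_l/\beta$. So Lemma 4 applies to $J_{z'}(\pi_{z'})$.

Write $u_l=\mathbb Eu(\pi_{z_l})$. The interval $[-2,-1]$ has normal probability above $1/8$, so $\mathbb Eu(\pi_{z'})\le8u_l$. Truncating $|z_l|$ gives
$$\mathbb E\big[|z_l|\,u(\pi_{z_l})\big]\le\sqrt{2\log(2L)}\,u_l+1/L.$$
By (F1) and (5), the expected regret of episode $l\le L$ is at most
$$CH\sqrt{\beta\iota_l}/K_l+CH(1+\bar\sigma_L)\big(\sqrt{\log(2L)}\,u_l+1/L\big).$$

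The same coupling bounds $u(\pi)$ by the expected sum of $\beta/(n_e+\beta)$ along a trajectory of $\pi$ in $(\bar P_{e,n_e})_e$. By (F1) and (3), $\sum_lu_l\le\beta HSA\log(1+L)$. Therefore
$$\mathrm{BayesRegret}(L)=\widetilde O\Big(\sqrt\beta H\sum_{l\le L}\frac1{K_l}+H^2SA\big(\beta+\sqrt\beta H+\lambda_L\big)\Big).$$
Finally,
$$\sum_{l\le L}\frac1{K_l}\le3\Big(\frac{HSA}{\sqrt\beta}\Big)^{2/3}L^{1/3},\qquad\lambda_L=\widetilde O\Big(\sqrt{\beta+H^3}+\Big(\frac{\sqrt\beta L}{HSA}\Big)^{1/3}\Big).$$
Substituting these bounds proves Theorem 2. ∎

### B.4 Proof of Lemma 4

**The auxiliary experiment.** The experiment reads the same tapes as the agent, from their beginning, and ignores the agent. It works backward from $G_H=0$.

At a triple $e=(h,x,a)$, write $D=D_h$ and $Y=Y^{G_{h+1}}$, which takes values in $[0,D]$. Read tape $e$ in consecutive pairs $(o,o')$. Using independent coins, *mark* each pair with probability
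$$\frac1{2D}+\frac{(Y(o)-Y(o'))^2}{2D^2}.$$
Stop at the $K$th marked pair. Let $\tau_e$ be the number of pairs read, let $N_e=2\tau_e$, and set $G_h(x)=\max_a\bar P_{e,N_e}Y$.

Given the MDP and the experiment at later steps, the pairs are marked independently with probability
$$q_e=\frac1{2D}+\frac{\mathrm{Var}_{P_e}Y}{D^2}\in(0,1).$$

Let $\widehat V_h$ be the optimal value function of the MDP $(\bar P_{e,\max(n_e,N_e)})_e$, which pools the two sets of observations. We will compare $U$ with $\widehat V$, then $\widehat V$ with $G$, and then $G$ with $V^*$.

**A good event.** With probability at least $1-K^{-2}$, the following bounds hold for every $e=(h,x,a)$ and every $0\le k\le12HK$:
$$N_e\le6K/q_e,\quad\text{and hence}\quad N_e\le12DK,\quad N_e\mathrm{Var}_{P_e}Y\le6D^2K;\tag{6}$$
$$|(\bar P_{e,0}-P_e)Y|\le CD\sqrt{\iota/\beta};\tag{7}$$
$$(k+\beta)\,|(\bar P_{e,k}-P_e)Y|\le C\Big(\sqrt{k\iota\,\mathrm{Var}_{P_e}Y}+D\iota+D\sqrt{\beta\iota}\Big);\tag{8}$$
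$$\|G_h-V_h^*\|_\infty\le\sqrt{D_h},\qquad\|\widehat V_h-V_h^*\|_\infty\le\sqrt{D_h};\tag{9}$$
$$\big|(\bar P_{e,\max(n_e,N_e)}-\bar P_{e,n_e})(Y^{\widehat V_{h+1}}-Y)\big|\le C\|\widehat V_{h+1}-G_{h+1}\|_\infty\sqrt{\frac{\iota}{n_e+\beta}}.\tag{10}$$
Each is a union bound over events of probability $\exp(-C\iota)$, as follows.

- For (6), Chernoff's bound shows that $\lceil2K/q_e\rceil$ pairs contain fewer than $K$ marks with probability at most $\exp(-K/4)$.
- For (7), apply (F2) with $k_e=0$. The function $Y$ depends only on tapes and coins at later steps.
- For (8), apply Bernstein's inequality given the MDP and the later steps of the experiment, and add (7).
- For (9), note that $V^*_{h+1}$ is independent of $P_e$ and tape $e$. The martingale bound (F2), started at $K$, gives $\sup_{k\ge K}|(\bar P_{e,k}-P_e)Y^{V_{h+1}^*}|\le CD\sqrt{\iota/K}$. Both $G$ and $\widehat V$ use at least $K$ entries of every tape. Backward induction bounds both errors by $CD_h^2\sqrt{\iota/K}$, which is at most $\sqrt{D_h}$ when $C_0$ is large.
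- For (10), apply (F2) after the agent has run and the experiment has finished all steps later than $h$. At that point $\widehat V_{h+1}$ and $G_{h+1}$ are known, and exactly $n_e$ entries of tape $e$ have been read.

**The bonus covers the extra observations.** Work on the good event and suppose that $n_e<N_e$. Apply (8) at $k=n_e$ and at $k=N_e$, and use (6) and $\beta,\iota\le K$. This gives
$$(n_e+\beta)(\bar P_{e,N_e}-\bar P_{e,n_e})Y\le CD\sqrt{K\iota}.$$
By (9) and (10), replacing $Y$ with $Y^{\widehat V_{h+1}}$ changes the left side by at most $C\sqrt{D\iota(N_e+\beta)}\le CD\sqrt{K\iota}$. So, for a suitable $C_2$,
$$(\bar P_{e,\max(n_e,N_e)}-\bar P_{e,n_e})Y^{\widehat V_{h+1}}\le\frac{C_2D\sqrt{K\iota}}{n_e+\beta}.$$
This also holds when $n_e\ge N_e$, since the left side is then zero.

Assume inductively that $\max_aU_{h+1}(\cdot,a)\ge\widehat V_{h+1}$. Since $Y^{\widehat V_{h+1}}\le H$, the recursion (1) gives
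$$U_h(x,a)\ge\bar P_{e,n_e}Y^{\widehat V_{h+1}}+\frac{C_2D\sqrt{K\iota}}{n_e+\beta}\ge\bar P_{e,\max(n_e,N_e)}Y^{\widehat V_{h+1}}.$$
Thus $\max_aU_0(x,a)\ge\widehat V_0(x)$ on the good event. We always have $U\ge0$ and $\widehat V\le H$, so
$$\mathbb E\max_aU_0(x,a)\ge\mathbb E\widehat V_0(x)-H/K^2.\tag{11}$$

**Pooling does not hurt.** Let $\pi^G$ be the greedy policy of the experiment. By (F1) for the experiment alone, $\mathbb EG_0(x)=\mathbb EV_0^{\pi^G}(x)$. By (F1) for the pooled observations, the conditional mean of $V_0^{\pi^G}(x)$ is the value of $\pi^G$ in the pooled MDP. That value is at most $\widehat V_0(x)$. Hence
$$\mathbb E\widehat V_0(x)\ge\mathbb EG_0(x).\tag{12}$$

**The experiment has small bias.** Fix $e$, and condition on the MDP and the experiment at later steps. Write $\tau=\tau_e$, $q=q_e$, $b=\beta/2$ and $t=\mathbb E\tau=K/q$. The negative binomial law satisfies $\mathbb E[1/(\tau-1)]=q/(K-1)$ (Haldane 1945). In particular, $\mathbb E[1/\tau]\le q/(K-1)$.

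Let $y_1$ and $y_0$ be the means of $(Y(o)+Y(o'))/2$ for a marked and an unmarked pair. Then $P_eY=qy_1+(1-q)y_0$. Conditioning on the sequence of marks gives
$$\mathbb E\big[(\bar P_{e,N_e}-P_e)Y\big]=(y_1-y_0)\,\mathbb E\frac{K-q\tau}{\tau+b}+(\bar P_{e,0}-P_e)Y\cdot\mathbb E\frac b{\tau+b}.$$
Because $\mathbb E(t-\tau)=0$,
$$0\le\mathbb E\frac{K-q\tau}{\tau+b}=q\,\mathbb E\frac{(t-\tau)^2}{(\tau+b)(t+b)}\le q\Big(t\,\mathbb E\frac1\tau-1\Big)\le\frac q{K-1}.$$
The conditional bias is therefore at most
$$\xi_e:=\frac{q_e}{K-1}\Big(D+\beta\,|(\bar P_{e,0}-P_e)Y|\Big)$$
in absolute value.

Now condition only on the MDP $\mathcal M$. Let $d_e$ be the probability that a deterministic optimal policy, started at $x$, visits $e$. Each $G_h$ is at least the estimate of the optimal action. Unrolling the bias bound along the optimal policy gives
$$V_0^*(x)-\mathbb E[G_0(x)\mid\mathcal M]\le\mathbb E\Big[\sum_ed_e\xi_e\Bigm|\mathcal M\Big].\tag{13}$$
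On the good event, (7) and (9) give
$$\xi_e\le\frac{C\sqrt{\beta\iota}}K\,q_eD_h,\qquad q_eD_h\le\frac52+\frac{2\,\mathrm{Var}_{P_e}Y^{V_{h+1}^*}}{D_h}.$$
Let $v_h$ be the sum of $d_e\mathrm{Var}_{P_e}Y^{V_{h+1}^*}$ over the triples at step $h$. The law of total variance gives $\sum_{h'\ge h}v_{h'}\le D_h^2$. Summation by parts then gives $\sum_hv_h/D_h\le2H$. Thus $\sum_ed_e\xi_e\le CH\sqrt{\beta\iota}/K$ on the good event.

Off the good event, this sum is at most $C\beta H^2/K$. That case has probability at most $K^{-2}\le1/(\beta H)$. So (13) yields
$$\mathbb EG_0(x)\ge\mathbb EV_0^*(x)-CH\sqrt{\beta\iota}/K.$$
Combining this with (11) and (12) proves Lemma 4. ∎

## C Proof of Theorem 3

In this appendix, constants may depend on $\beta$ and $p$, and $L$ is large.

### C.1 The Fitted Gaussian

Put $w_l(n)=s_l(n)+\sigma_{0,l}/n$, which is nonincreasing in $n$.

**Lemma 5.** *There is $\kappa=\kappa(\beta,p)\ge1$ such that, for $n\ge1$, the minimizer of (2) satisfies*
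$$\frac{w_l(n)}\kappa\le m\le\kappa w_l(n),\qquad\Big|\nu-\frac{\sum_iy_i+\beta\theta_l}{n+\beta}\Big|\le\kappa w_l(n).$$

*Proof.* Let $F(a,b)=\frac12\|a+bZ\|_p^2$. The quantile coupling gives $W_p(\nu+mZ,y+sZ)^2=2F(\nu-y,m-s)$ for $m,s\ge0$.

The function $F$ is strictly convex, continuously differentiable and even in $b$, with $F(a,0)=a^2/2$. It is smooth away from the origin. Indeed, Gaussian convolution smooths $|\cdot|^p$ when $b\ne0$. When $b\to0$ with $a\ne0$, the contribution of the singularity vanishes together with all its derivatives.

With $X=a+bZ$, differentiation and Cauchy–Schwarz give
$$\partial_b^2F\ge\min(1,p-1)\,\|X\|_p^{2-p}\,\mathbb E\big[|X|^{p-2}Z^2\big]>0.$$
The Hessian of $F$ is homogeneous of degree zero. By compactness it is bounded, and $\partial_b^2F\ge c$. Integrating from $b=0$ gives
$$\partial_bF(a,b)=\omega b\ \text{ for some }\omega\in[c,C],\qquad|\partial_aF(a,b)-a|\le C|b|.$$

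Minimize the objective, written in terms of $F$, over $\mathbb R^2$. The stationarity condition in $m$ makes $m$ a weighted average of $s_l(n)$ and $\sigma_{0,l}$, with weights comparable to $n$ and $\beta$. So $m\ge0$, and the first claim holds. The condition in $\nu$ gives
$$\Big|(n+\beta)\nu-\sum_iy_i-\beta\theta_l\Big|\le C\big(n|m-s_l(n)|+\beta|m-\sigma_{0,l}|\big)\le C(n+\beta)w_l(n).\qquad∎$$

### C.2 Towards the Lower Bound

Let every episode start at one fixed state and stay there, with reward zero before the last step. The last step is then a two-armed Bernoulli bandit with $n_1+n_2=l-1$. The agent compares the scores $\nu_i+m_iZ_i$, where $Z_1,Z_2$ are independent standard normals.

Fix a large integer $N$ and a number $\delta\in[1/L,1]$. In this appendix, call an episode $l\le L$ *loud* if $l>2N$ and $w_l(N)+\theta_l/N\ge\delta$.

**At least $\epsilon N$ loud episodes.** Name the actions so that the first episode plays action 2 with probability at least $1/2$. Let action 2 always pay 0. Let action 1 have mean $\mu\sim\mathrm{Beta}(\eta,\beta-\eta)$, where $\eta=1/\log L$. On $[\delta/8,\delta/4]$, the density is at least $c\eta/\mu$. So this interval has probability at least $c/\log L$. Condition on a value of $\mu$ in it.

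By Doob's inequality, with probability at least $3/4$, all sample means of action 1 stay below $\delta$. Consider a loud episode with $1\le n_2\le N/2$, so that $n_1\ge3N/2$. If $Z_1\le0$ and $Z_2\ge3\kappa^2$, Lemma 5 shows that the score of action 2 exceeds that of action 1 by at least
$$-\hat\mu_1+\beta\theta_l\Big(\frac1{N/2+\beta}-\frac1{3N/2+\beta}\Big)+\kappa w_l(n_2)\ \ge\ -\hat\mu_1+\frac{\theta_l}N+w_l(N)\ \ge\ \delta-\hat\mu_1.$$
With probability at least $7/8$, the condition on $(Z_1,Z_2)$ holds in at least $cN$ loud episodes. So, with probability at least $1/2-1/4-1/8$, action 2 is played at least $cN$ times. Therefore
$$\mathrm{BayesRegret}(L)\ge cN\delta/\log L.\tag{14}$$

**Fewer than $\epsilon N$ loud episodes.** Let $\delta=c_1/\sqrt{N\log L}$ for a small constant $c_1$, and suppose that $N\le L/6$. Use the prior of Lemma 1 with $R=1$.

An upset requires $l>2N$. Suppose that such an episode is not loud, that $n_1,n_2\ge N$, and that $|Z_1|,|Z_2|\le\sqrt{2\log L}$. By Lemma 5, each score is within
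$$\beta/N+C\delta\sqrt{\log L}<1/(2\sqrt N)$$
of its sample mean, so there is no upset. The expected number of upsets is thus at most $\epsilon N+2\le2\epsilon N$. Lemma 1 gives
$$\mathrm{BayesRegret}(L)\ge cL/N.\tag{15}$$

**Choice of parameters.** Take $N=\lceil L^{2/3}\log L\rceil$ and $\delta=c_1/\sqrt{N\log L}$. One of (14) and (15) applies, and each is at least $cL^{1/3}/\log L$.

For the published tuning, take $N=\lfloor L/4\rfloor$ and $\delta=L^{-1/2}$. Then $w_l(N)\ge H\sqrt{3/N}\ge\delta$, so every episode $l>2N$ is loud. Inequality (14) gives $c\sqrt L/\log L$. ∎
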